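# Online Learning with Approximate Max Margin in the Optimal Number of Reshuffled Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online large-margin learners are trained by shuffling the data, sweeping through it, and repeating. We determine how many such epochs are needed. For data of radius $R$ and optimal margin $\gamma$, let $\Lambda=R^2/(\epsilon\gamma^2)$. We give a simple variant of Aggressive MIRA that reaches margin $(1-\epsilon)\gamma$ in $O(\Lambda^{1/3})$ epochs, with $O(\Lambda)$ updates and $O(\Lambda)$ stored examples in expectation. These bounds do not depend on the number of examples or on the dimension.

Our main theorem says that this number of epochs is optimal among all algorithms with bounded memory, even when every epoch is shuffled afresh. For every $s$ there are training sets of size polynomial in $s$ and $\Lambda$ on which any learner with $s$ bits of memory needs $\Omega(\Lambda^{1/3})$ epochs. Reshuffling destroys the fixed partition of the data on which multi-pass lower bounds usually rest. We restore such a partition by proving that a learner cannot notice when the arrival times of a random group of examples are rigged.

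## 1. Introduction

The support vector machine (SVM) (Cortes & Vapnik, 1995) finds the separating hyperplane of maximum margin by solving a quadratic program over the whole training set. Online algorithms try to get nearly the same margin while looking at one example at a time. ROMMA (Li & Long, 2002) and ALMA (Gentile, 2002) reach a geometric margin of $(1-\epsilon)\gamma$ after $O(R^2/(\epsilon^2\gamma^2))$ updates. Zhao & Huang (2013) sought faster convergence. Their Aggressive MIRA (AMIRA) makes only $O(\Lambda)$ updates, where

$$\Lambda=\frac{R^2}{\epsilon\gamma^2},$$

but its guaranteed approximation ratio is below $1/2$.

On a large training set, however, most of the time goes into reading examples that cause no update. The cost that matters is then the number of *epochs*. The experiments of Zhao & Huang follow common practice: they reshuffle the data before each epoch and report results epoch by epoch. An update bound says little about this procedure, since an epoch may contain just one update. We ask how many reshuffled epochs the best possible learner needs if it cannot store the training set.

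Batch methods give upper bounds (see Table 1). Gilbert's algorithm needs $O(\Lambda)$ passes (Gärtner & Jaggi, 2009), and dual acceleration needs $\tilde O(\Lambda^{1/2})$ (Ji et al., 2021). After related work on minimizing a maximum of losses (Carmon et al., 2021), Karmarkar et al. (2026) showed that $\tilde O((R/\epsilon\gamma)^{2/3})$ matrix-vector products suffice. Kornowski & Shamir (2025) proved that deterministic algorithms need $\tilde\Omega((R/\gamma)^{2/3})$ such products to separate the data. That bound does not cover online learners, which may change their hypothesis after every example and keep examples for later use.

**Table 1.** Approximation ratios and numbers of epochs. For earlier methods we count one epoch per update or per matrix-vector product. The $\tilde O$ notation hides logarithmic factors, including factors of $\log n$ for $n$ examples.

| Algorithm | approx. ratio | epochs |
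|---|---|---|
| ROMMA, ALMA | $1-\epsilon$ | $O(\Lambda/\epsilon)$ |
| AMIRA | $\frac{1-\epsilon}{2-\epsilon}$ | $O(\Lambda)$ |
| Gilbert's algorithm | $1-\epsilon$ | $O(\Lambda)$ |
| dual acceleration | $1-\epsilon$ | $\tilde O(\Lambda^{1/2})$ |
| Karmarkar et al. | $1-\epsilon$ | $\tilde O((\Lambda/\epsilon)^{1/3})$ |
| **our Cached AMIRA** | $1-\epsilon$ | $\le 35\,\Lambda^{1/3}$ |
| **our lower bound, any bounded-memory learner** | $1-\epsilon$ | $>\Lambda^{1/3}/100$ |

Memory lower bounds for linear classification are known for one pass (Dagan et al., 2019; Andoni et al., 2020), and for linear programming over several passes in a fixed order (Assadi et al., 2019). Multi-pass proofs split the stream among players and bound their communication. This can be done for one random order that is reused in every pass (Chakrabarti et al., 2008). It breaks down under reshuffling, because the examples change hands in every epoch. For sampling with replacement, Raz & Zhan (2020) and Dinur (2024) proved time–space tradeoffs in terms of the sensitivity or influence of the function being computed. Those tradeoffs become trivial when the memory exceeds the number of inputs that matter, which is the situation for a learner with room for its support vectors.

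We make the following contributions:

1. We present Cached AMIRA, which reaches margin $(1-\epsilon)\gamma$ in $O(\Lambda^{1/3})$ epochs. It keeps the $O(\Lambda)$ update bound of AMIRA and stores $O(\Lambda)$ examples in expectation. It needs no knowledge of $R$ or $\gamma$, and it works with kernels and structured labels (Theorems 1 and 2).
2. We introduce a method for proving lower bounds under reshuffling (Lemma 3). With it we show that following $r$ pointers takes $\Omega(r)$ reshuffled epochs, on inputs of size polynomial in $r$ and the memory (Theorem 3).
3. We deduce that every randomized learner with bounded memory needs $\Omega(\Lambda^{1/3})$ reshuffled epochs (Theorem 4). This settles the question up to a constant factor. Even finding some separating hyperplane takes $\Omega((R/\gamma)^{2/3})$ epochs.
4. We extend the lower bound to sampling with replacement (Theorem 5). As a by-product, we show that the guarantees of Cached AMIRA are impossible without shuffling (Theorem 6).

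## 2. The Algorithm

We describe the binary case first and then the extensions.

### 2.1. Binary Cached AMIRA

We multiply each example by its label, so the training set $D$ consists of $n$ vectors in $\mathbb R^d$. Let $R=\max_{\mathbf x\in D}\|\mathbf x\|$. The geometric margin of $\mathbf w\ne\mathbf 0$ is $\min_{\mathbf x\in D}\mathbf w\cdot\mathbf x/\|\mathbf w\|$, and we assume that its maximum $\gamma$ is positive. Write

$$\ell_{\mathbf w}(\mathbf x)=1-\mathbf w\cdot\mathbf x .$$

Given a tolerance $\eta$, we say that $\mathbf x$ is a *violation* of $\mathbf w$ if $\ell_{\mathbf w}(\mathbf x)>\eta$. Algorithm 1 changes AMIRA in three ways.

1. **Rescaling.** We rescale the weight vector after the usual MIRA step:
$$\mathrm{Update}(\mathbf w,\mathbf x)=\frac{\|\mathbf w\|^2+\alpha}{\|\mathbf w+\alpha\mathbf x\|^2}\,(\mathbf w+\alpha\mathbf x),\qquad \alpha=\frac{\ell_{\mathbf w}(\mathbf x)}{\|\mathbf x\|^2}. \tag{1}$$
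2. **Caching.** Violations go into a cache $S$. The routine Settle repeats $\mathbf w\leftarrow\mathrm{Update}(\mathbf w,\mathbf x)$, where $\mathbf x$ is the first violation in $S$, until $S$ contains none.
3. **Averaging.** Epochs come in pairs called *rounds*. The first epoch of a round learns, and takes a snapshot $\mathbf z$ of $\mathbf w$ at a random moment. The second caches all violations of $\mathbf z$. The output is a weighted average of snapshots.

The tolerance is halved from one *phase* to the next.

**Algorithm 1** Cached-AMIRA$_\epsilon$

```
Input: training set D and parameter 0 < ε < 1
Output: weight vector
w ← 0;  L ← smallest integer ≥ 0 with 2^L ε ≥ 1/4
for j = L, L−1, ..., 0 do                            (a phase)
    η ← 2^j ε / 2;  S ← ∅;  y ← 0;  a ← 0
    repeat                                           (a round)
        shuffle D together with one marker
        for each entry x in this order do            (learning epoch)
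            if x is the marker then z ← w
            else if ℓ_w(x) > η then add x to S; Settle
        V ← {x in D : ℓ_z(x) > η};  h ← η            (checking epoch)
        if V ≠ ∅ then
            x' ← argmax of ℓ_z over V;  h ← ℓ_z(x')
            if ‖Update(z, x')‖ > ‖w‖ then w ← Update(z, x')
            add V to S; Settle
        y ← y + z/h;  a ← a + 1/h
    until a ≥ 1/η
return y/a
```

Several ingredients are familiar. Eq. 1 is a close relative of the updates in ROMMA and in Gilbert's algorithm. Caching is used in LASVM (Bordes et al., 2005), and halving a tolerance is used in lazy conditional gradient methods (Braun et al., 2017). Collecting all violations of a random partial solution is due to Clarkson (1995).

### 2.2. Multiclass Problems and Kernels

In multiclass or structured prediction, an example $(\mathbf x,y)$ gives one feature difference $\Delta\mathbf\Phi(\mathbf x,y,y')$ for each wrong label $y'$. Define $R$ and $\gamma$ from these vectors, and let

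$$\ell_{\mathbf w}(\mathbf x,y)=\max_{y'\ne y}\big(1-\mathbf w\cdot\Delta\mathbf\Phi(\mathbf x,y,y')\big).$$

Eq. 1 is applied to the maximizing vector, and the cache stores whole examples. The proofs in Section 3 hold unchanged, because this loss is convex in $\mathbf w$. Algorithm 1 uses only inner products and linear combinations, so it also works with kernels.

## 3. Convergence and Margin Analysis

We first analyze one update, then one phase, and then the whole run. Shuffling is needed only for the bound on the cache.

### 3.1. Progress of One Update

Let $\mathbf w^*$ be the optimal separator, scaled so that $\|\mathbf w^*\|=1/\gamma$. Then $\mathbf w^*\cdot\mathbf x\ge1$ for all $\mathbf x\in D$. Call $\mathbf w$ *safe* if $\mathbf w\cdot\mathbf w^*\ge\|\mathbf w\|^2$. By Cauchy–Schwarz, a safe vector has norm at most $1/\gamma$.

**Lemma 1.** *If $\mathbf w$ is safe and $\ell=\ell_{\mathbf w}(\mathbf x)>0$, then $\mathbf w'=\mathrm{Update}(\mathbf w,\mathbf x)$ is safe and $\|\mathbf w'\|^2\ge\|\mathbf w\|^2+\ell^2/R^2$.*

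*Proof.* Let $\tilde{\mathbf w}=\mathbf w+\alpha\mathbf x$ and $c=\|\mathbf w\|^2+\alpha$. Then $\tilde{\mathbf w}\cdot\mathbf w^*\ge c>0$. So $\tilde{\mathbf w}\neq\mathbf 0$, and

$$\mathbf w'\cdot\mathbf w^*\ge c^2/\|\tilde{\mathbf w}\|^2=\|\mathbf w'\|^2 .$$

Also $\|\tilde{\mathbf w}\|^2=\|\mathbf w\|^2+2\alpha(1-\ell)+\alpha\ell$, which gives

$$\|\mathbf w'\|^2=\frac{c^2}{\|\tilde{\mathbf w}\|^2}\ge 2c-\|\tilde{\mathbf w}\|^2=\|\mathbf w\|^2+\alpha\ell\ge\|\mathbf w\|^2+\frac{\ell^2}{R^2}.\qquad\square$$

Thus $\mathbf w$ and all snapshots are safe throughout Algorithm 1, and $\|\mathbf w\|$ never decreases. We call $1/\gamma^2-\|\mathbf w\|^2\ge0$ the *gap*.

### 3.2. Margin Analysis

**Lemma 2.** *At the end of a phase with tolerance $\eta$, the vector $\mathbf y/a$ has geometric margin at least $(1-2\eta)\gamma$, and the gap is at most $4\eta/\gamma^2$.*

*Proof.* Let $\mathbf z_t$ and $h_t$ be the values in round $t$ of the phase, and fix $\mathbf x\in D$. If $\mathbf x$ is a violation of $\mathbf z_t$, it stays in the cache for the rest of the phase. No cached example is a violation when a snapshot is taken. Hence $\ell_{\mathbf z_t}(\mathbf x)\le\eta$ for all $t$ with at most one exception, and for that exception $\ell_{\mathbf z_t}(\mathbf x)\le h_t$. Since $a=\sum_t1/h_t\ge1/\eta$,

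$$\ell_{\mathbf y/a}(\mathbf x)\le\frac1a\sum_t\frac{\ell_{\mathbf z_t}(\mathbf x)}{h_t}\le\eta+\frac1a\le2\eta .$$

Every phase has $\eta<1/2$, and $\|\mathbf y/a\|\le\|\mathbf w\|\le1/\gamma$. So the margin of $\mathbf y/a$ is at least $(1-2\eta)/\|\mathbf w\|\ge(1-2\eta)\gamma$. No margin exceeds $\gamma$, so $\|\mathbf w\|\ge(1-2\eta)/\gamma$, which bounds the gap. $\square$

### 3.3. Convergence of Cached AMIRA

**Theorem 1** (convergence of Cached AMIRA)**.** *For every outcome of the shuffles, Algorithm 1 stops after at most $35\Lambda^{1/3}$ epochs and $64\Lambda$ updates. Its output has geometric margin at least $(1-\epsilon)\gamma$.*

*Proof.* Let $G$ be the gap at the start of phase $j$, whose tolerance is $\eta=2^j\epsilon/2$. Then $G\le8\eta/\gamma^2$. For the first phase this holds because $\eta\ge1/8$, and for later phases it follows from Lemma 2. Therefore

$$\frac{R^2G}{\eta^2}\le U_j,\qquad\text{where } U_j=\frac{8R^2}{\eta\gamma^2}=\frac{16\Lambda}{2^j}\ge16. \tag{2}$$

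We bound the updates and the rounds in turn.

1. Each update inside Settle lowers the gap by more than $\eta^2/R^2$. So phase $j$ has at most $U_j$ of them, and the whole run has at most $32\Lambda$.

2. A round with $V=\emptyset$ ends the phase. Suppose that the first $J$ rounds do not end it. Then $\sum_{t\le J}1/h_t<1/\eta$, and each of these rounds has $V\neq\emptyset$. By Lemma 1, round $t\le J$ ends with $\|\mathbf w\|^2\ge\|\mathbf z_t\|^2+h_t^2/R^2$. It began with $\|\mathbf w\|\le\|\mathbf z_t\|$, so $\sum_{t\le J}h_t^2\le R^2G$. By Hölder's inequality and Eq. 2,
$$J=\sum_{t\le J}(h_t^2)^{1/3}(1/h_t)^{2/3}\le(R^2G)^{1/3}\eta^{-2/3}\le U_j^{1/3}.$$

So phase $j$ has at most $1+U_j^{1/3}\le1.4\,U_j^{1/3}$ rounds. The total number of rounds is at most

$$\frac{1.4\,(16\Lambda)^{1/3}}{1-2^{-1/3}}<17.5\,\Lambda^{1/3}.$$

Each round has two epochs and at most one update outside Settle, which gives both counts. The margin follows from Lemma 2 with $\eta=\epsilon/2$. $\square$

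A similar balance between step weights and squared movement produces the exponent $2/3$ in Karmarkar et al. (2026).

### 3.4. Size of the Cache

The next proof is a version of the sampling lemma of Gärtner & Welzl (2001).

**Theorem 2** (size of the cache)**.** *With independent uniform shuffles, the expected total number of insertions into the cache is at most $64\Lambda$.*

*Proof.* Condition on the history before a round. Say that $\mathbf x$ *triggers* if it is a violation of $\mathbf w$ when it arrives in the learning epoch.

Take an order in which $\mathbf x$ does not trigger but belongs to $V$, and exchange $\mathbf x$ with the marker. In the original order, neither entry changed $\mathbf w$ or $S$. So in the new order the weight vector at the marker's old position is still the old snapshot, and $\mathbf x$ triggers there. The exchange is one-to-one, and hence

$$\Pr[\mathbf x\in V\text{ and }\mathbf x\text{ does not trigger}]\le\Pr[\mathbf x\text{ triggers}].$$

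Summing over examples and rounds, the expected number of insertions is at most twice the expected number of triggers. Each trigger causes an update inside Settle, and there are at most $32\Lambda$ of those. $\square$

## 4. Lower Bounds

An *$s$-bit learner* has a state in $\{0,1\}^s$. When an example arrives, the new state is an arbitrary function of the old state, the example, the epoch number and a random string. The output is a function of the final state and the random string. The string is free of charge and independent of the data and the shuffles. Computation between arrivals is unrestricted. Unless stated otherwise, every epoch presents the data in a new, independent, uniformly random order.

The learner *succeeds* if its output has a margin that is positive and at least $(1-\epsilon)\gamma$. We now allow $\epsilon=1$, which asks only for a separating hyperplane.

Algorithm 1 fits this model. Its vectors can be recomputed from the list of cache insertions, with separators for snapshots and epoch ends. If we abort after $640\Lambda$ insertions, it succeeds with probability at least $0.9$ and stores $O(\Lambda)$ examples plus $O(\Lambda+\log n)$ bits.

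Our hard inputs are random, so by averaging we may fix the random string and treat the learner as deterministic. We write $\mathrm{TV}$ for total variation distance and measure information in nats. If $X_1,\dots,X_N$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_N;Y)$. When $Y$ takes at most $2^s$ values, Pinsker's and Jensen's inequalities therefore give

$$\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{TV}\big(\mathrm{law}(Y\mid X_i),\mathrm{law}(Y)\big)\le\sqrt{\frac{s}{2N}}. \tag{3}$$

### 4.1. Rigging the Shuffle

We generate an epoch using $K$ *slots*. Each item $e$ of the input gets a slot $\sigma(e)\in[K]$. The slots are presented in order, and the items within each slot come in uniformly random order. An item is *free* if its slot is uniform and independent of the others, and *pinned* if its slot is fixed in advance. When all items are free, the result is a uniform shuffle.

We want to pin a group of $q$ items to prescribed slots. This event has probability $K^{-q}$, so Eq. 3 alone would lose an exponential factor. The next lemma loses only a polynomial factor.

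**Lemma 3** (rigging)**.** *Fix a deterministic $s$-bit learner, its starting state, and a set of items, some of which may be pinned. Let $P_i=(e_{i,1},\dots,e_{i,q})$, for $i\in[N]$, be disjoint groups of free items. Let $\tau_1,\dots,\tau_q$ be distinct slots, with $K\ge3q^2$. Let $\mu$ be the law of the state after one epoch, and let $\mu_i$ be its law when, in addition, each $e_{i,a}$ is pinned to $\tau_a$. Then*

$$\frac1N\sum_{i=1}^N\mathrm{TV}(\mu,\mu_i)\le6q\sqrt{\frac{sK}{N}}.$$

*Proof.* Let $I_k$ be the set of items in slot $k$, and let $Z_k$ be the state after that slot. Write $Z=(Z_1,\dots,Z_K)$, and let $Z_0$ be the starting state. Let $M(u,I,u')$ be the probability that reading the set $I$ in random order takes state $u$ to state $u'$. Then

$$\Pr[Z\mid\sigma]=\prod_{k=1}^KM(Z_{k-1},I_k,Z_k). \tag{4}$$

1. **Moving one item.** For slots $k\ne l$, let $F$ be the assignment $\sigma$ with these two slots merged. Thus $F$ reveals $I_k\cup I_l$ and all other $I_j$. Given $F$, the free items in $I_k\cup I_l$ choose between $k$ and $l$ by independent fair coins. For such an item $e$ and for $p\in\{k,l\}$, define the following function of $Z$, where the expectation is over the coins only:
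$$H(e\to p)=\mathbb E\big[M(Z_{k-1},I_k,Z_k)\,M(Z_{l-1},I_l,Z_l)\ \big|\ F,\ \sigma(e)=p\big].$$
It depends on $F$ only through the set $I_k\cup I_l$. When $\sigma(e)=k\ne l$, put
$$\lambda(e,l)=\frac{H(e\to l)}{H(e\to k)}.$$
The denominator is almost surely positive. When $\sigma(e)=l$, put $\lambda(e,l)=1$. We claim that for any set $Q$ of $N$ free items and any slot $l$,
$$\sum_{e\in Q}\mathbb E\,(1-\lambda(e,l))_+\le\sqrt{6sKN}. \tag{5}$$

   Fix $k\neq l$. For a free item $e\in I_k\cup I_l$, let $\beta_e=\Pr[\sigma(e)=k\mid F,Z]$. By Eq. 4 and Bayes' rule, $H(e\to l)/H(e\to k)=(1-\beta_e)/\beta_e$. Hence
$$\mathbb E\big[\mathbf 1\{\sigma(e)=k\}(1-\lambda(e,l))_+\ \big|\ F,Z\big]=(2\beta_e-1)_+ .$$
For $j\notin\{k,l\}$, the state $Z_j$ is independent of the coins given $F$ and the earlier states. By the chain rule, $Z$ carries at most $2s\ln2$ nats about the coins given $F$. The coins are independent, so Pinsker's inequality gives
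$$\mathbb E\sum_{\text{free }e\in I_k\cup I_l}(2\beta_e-1)^2\le4s\ln2 .$$
The expected size of $Q\cap(I_k\cup I_l)$ is $2N/K$. By Cauchy–Schwarz, slot $k$ contributes at most $\sqrt{8\ln2\cdot sN/K}$ to the left side of Eq. 5. Summing over $k$ proves the claim.

2. **Moving a whole group.** For $\kappa\in[K]^q$, let $\mu_{i,\kappa}$ be the law of the final state given $\sigma(P_i)=\kappa$. Thus $\mu_i=\mu_{i,\tau}$. Call $\kappa$ *good* if the $2q$ slots $\kappa_1,\dots,\kappa_q,\tau_1,\dots,\tau_q$ are distinct.

   Fix a good $\kappa$, and let $F'$ be the assignment with each of the $q$ pairs $\{\kappa_a,\tau_a\}$ merged. It has the same law given $\sigma(P_i)=\kappa$ as given $\sigma(P_i)=\tau$. Given $F'$, different pairs are split independently, and pair $a$ contains no item of $P_i$ other than $e_{i,a}$. So averaging Eq. 4 over the splits gives one factor $H$ for each pair, while the factors of the remaining slots are the same under both conditions. On the event $\sigma(P_i)=\kappa$ we get
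$$\frac{\Pr[F',Z\mid\sigma(P_i)=\tau]}{\Pr[F',Z\mid\sigma(P_i)=\kappa]}=\prod_{a=1}^q\lambda(e_{i,a},\tau_a).$$
Any two laws satisfy $\mathrm{TV}(\nu,\nu')=\mathbb E_\nu(1-\nu'/\nu)_+$. Any nonnegative numbers satisfy $(1-\prod_a\lambda_a)_+\le\sum_a(1-\lambda_a)_+$. The final state is part of $Z$, so
$$\mathrm{TV}(\mu_{i,\kappa},\mu_i)\le\sum_{a=1}^q\mathbb E\big[(1-\lambda(e_{i,a},\tau_a))_+\ \big|\ \sigma(P_i)=\kappa\big].$$
Applying Eq. 5 for each $a$ yields
$$\frac1N\sum_i\sum_{\kappa\text{ good}}K^{-q}\,\mathrm{TV}(\mu_{i,\kappa},\mu_i)\le q\sqrt{6sK/N}. \tag{6}$$

3. **Averaging.** A uniform $\kappa$ is good with probability at least $1-3q^2/(2K)\ge1/2$. Multiply the inequality $\mathrm{TV}(\mu,\mu_i)\le\mathrm{TV}(\mu,\mu_{i,\kappa})+\mathrm{TV}(\mu_{i,\kappa},\mu_i)$ by $K^{-q}$, sum over good $\kappa$, and average over $i$. Eq. 3 with $X_i=\sigma(P_i)$ and Eq. 6 give
$$\frac1{2N}\sum_i\mathrm{TV}(\mu,\mu_i)\le\sqrt{\frac{s}{2N}}+q\sqrt{\frac{6sK}{N}}\le3q\sqrt{\frac{sK}{N}}.\qquad\square$$

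Hiding a change in a random coordinate follows Shamir (2014). The product in step 2 is the cut-and-paste property of protocols with independent inputs (Bar-Yossef et al., 2004; Braverman et al., 2016). The slots of a shuffle are not independent, since every item appears exactly once. Merging each source slot with its target is what supplies the independence.

### 4.2. Following Pointers

We need a form of the classical pointer-chasing bound (Nisan & Wigderson, 1993; Yehudayoff, 2020) for permutations and any number of players. We include its proof.

**Lemma 4.** *Let $W_0,\dots,W_r$ be sets of size $m\ge2$, and let $f_j:W_{j-1}\to W_j$ be independent uniform bijections. Fix $v_0\in W_0$ and put $v_j=f_j(v_{j-1})$. Player $o(j)$ holds $f_j$, where $o(j)\ne o(j+1)$. The players write a total of $C$ bits on a blackboard, deterministically and in a fixed order of turns. Suppose this order does not contain $o(1),\dots,o(r)$ as a subsequence. Then any guess of $v_r$ made from the blackboard is correct with probability at most*

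$$2r\Big(\frac{C+r\ln m}{m}\Big)^{1/4}.$$

*Proof.* Let $C'=C+r\ln m$ and $\delta=2(C'/m)^{1/4}$. We may assume $C'\le m/4$, since otherwise $\delta>1$.

Append silent turns of $o(1),\dots,o(r)$ to the protocol. Let $t_1$ be the first turn of $o(1)$, and let $t_{j+1}$ be the first turn of $o(j+1)$ after $t_j$. At turn $t_j$, let the player also announce $v_j$. Let $\Pi_j$ be the blackboard just before turn $t_j$. Each $\Pi_j$ has entropy at most $C'$. By the assumption on the order, $\Pi_r$ contains the whole original blackboard.

1. **A typical pointer is nearly uniform.** For $j<r$ and $v\in W_j$, let $\Delta_j(v)$ be the total variation distance of $\mathrm{law}(f_{j+1}(v)\mid\Pi_j)$ from uniform. Put $p=\lceil\sqrt{C'm}\rceil$. For any set $Q\subseteq W_j$ of size $p$, subadditivity of entropy gives
$$\sum_{v\in Q}\mathrm H(f_{j+1}(v)\mid\Pi_j)\ge\ln\frac{m!}{(m-p)!}-C'\ge p\ln(m-p+1)-C'.$$
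Averaging over $Q$, the mean over $v$ of $\ln m-\mathrm H(f_{j+1}(v)\mid\Pi_j)$ is at most $C'/p+2(p-1)/m\le3\sqrt{C'/m}$. By Pinsker's inequality, $\frac1m\sum_v\mathbb E\,\Delta_j(v)\le\delta$.

2. **The next pointer is typical.** Let $\delta_j$ be the expected distance of $\mathrm{law}(v_j\mid\Pi_j)$ from uniform. Then $\delta_1=0$. Given any prefix of the blackboard, the inputs of different players are independent. Player $o(j+1)$ is silent during turns $t_j,\dots,t_{j+1}-1$, so $f_{j+1}$ has the same law given $\Pi_{j+1}$ as given $\Pi_j$. Since $\Pi_{j+1}$ contains $v_j$ and $0\le\Delta_j\le1$,
$$\delta_{j+1}=\mathbb E\,\Delta_j(v_j)\le\frac1m\sum_v\mathbb E\,\Delta_j(v)+\delta_j\le\delta+\delta_j .$$

The guess is therefore correct with probability at most $1/m+(r-1)\delta\le r\delta$. $\square$

The *pointer problem* of depth $r$ and width $B$ is defined by independent uniform permutations $\pi_1,\dots,\pi_r$ of $[B]$. It has $2rB$ items, named $(j,v,\pm)$ for $j\in[r]$ and $v\in[B]$. Each item shows its name and the value $\pi_j(v)$. The goal is to output $v_r$, where $v_0=1$ and $v_j=\pi_j(v_{j-1})$.

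Following the pointers from a starting point $i\in[B]$ picks out $2r$ items, which we call *path $i$*. The $B$ paths partition the items. Path 1 is the *true path*.

**Theorem 3** (pointer chasing under reshuffling)**.** *There is an absolute constant $A$ such that the following holds for $r\ge11$, $s\ge1$ and $B\ge Ar^{19}s^3$. An $s$-bit learner that runs for $T\le r/11$ reshuffled epochs solves the pointer problem with probability less than $1/2$.*

*Proof.* Use $K=2r^3$ slots per epoch. Let $m=cr^6s$, where the integer $c$ is an absolute constant large enough that

$$2r\Big(\frac{r^2s+r\ln m}{m}\Big)^{1/4}\le\frac18. \tag{7}$$

Take $A=257c^2$, so that $B-m\ge256\,m^2r^7s$.

1. **The true path arrives in an unhelpful order.** Let $\tau$ list the slots of the $2r$ true items in all epochs. These slots are independent, uniform, and independent of $\pi$. Call $\tau$ *regular* if both of the following hold:

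   - the $2r$ slots are distinct in every epoch;
   - the indices $j$ of the true items, listed in order of arrival over all epochs, do not contain $1,\dots,r$ as a subsequence.

   The first condition fails with probability at most $2r^2T/K\le1/11$. For the second, choose one of the two true items for each $j$, and choose the number $r_t$ of steps that the subsequence takes in epoch $t$. By a union bound, the failure probability is at most
$$2^r\sum_{r_1+\dots+r_T=r}\ \prod_t\frac1{r_t!}=\frac{(2T)^r}{r!}\le\Big(\frac{2eT}{r}\Big)^r\le2^{-r}.$$

2. **The learner does not notice other paths that copy the true one.** Fix $\pi$ and a regular $\tau$. Choose $m-1$ further paths uniformly at random, one at a time. In every epoch, pin each of their items to the slot of the true item with the same $j$ and sign. Call the result the *rigged process*.

   Consider one choice, with the earlier choices fixed. There are $N\ge B-m$ free paths. For each of them, say path $i$, compare the process that pins it from epoch $t+1$ on with the process that pins it from epoch $t$ on. The state before epoch $t$ has the same law in both, and this law does not depend on $i$. After epoch $t$ the two processes evolve by the same rule. So Lemma 3, with $q=2r$, bounds the distance between their final states by $12r\sqrt{sK/N}$ on average over $i$.

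   Now sum over the epochs and the $m-1$ choices. The laws of the final state in the real and rigged processes are at distance at most
$$12\,mrT\sqrt{\frac{sK}{B-m}}\le2m\sqrt{\frac{r^7s}{B-m}}\le\frac18 .$$

3. **The rigged process is a blackboard protocol.** Keep $\tau$ fixed and let $\pi$ be random again. Let $W_0\ni1$ be the set of starting points of the $m$ pinned paths. It is independent of $\pi$. Put $W_j=\pi_j(W_{j-1})$. In the rigged process, the order of the item names depends on $\pi$ only through the sets $W_j$.

   Condition on these sets, on the order of names in all epochs, and on every $\pi_j$ outside $W_{j-1}$. The restrictions $f_j:W_{j-1}\to W_j$ of the $\pi_j$ remain independent uniform bijections. Give $f_j$ to player $j$.

   Since $\tau$ is regular, a slot contains pinned items for at most one $j$. Player $j$ can run the learner through such a slot and write down the resulting state. Anyone can run it through the other slots. This protocol writes $2rTs\le r^2s$ bits, and its order of turns does not contain $1,\dots,r$ as a subsequence. By Lemma 4 and Eq. 7, it finds $v_r$ with probability at most $1/8$.

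In total, the learner is correct with probability at most $\frac1{11}+2^{-11}+\frac18+\frac18<\frac12$. $\square$

### 4.3. From Pointers to Margins

**Theorem 4** (number of reshuffled epochs)**.** *Let $\Gamma\ge12$, $0<\epsilon\le1$ and $\Lambda=\Gamma^2/\epsilon\ge10^6$. For every $s\ge1$ there is a distribution over separable training sets with*

$$R/\gamma\le\Gamma,\qquad n=O(\Lambda^7s^3),\qquad d=O(\Lambda\log n),$$

*on which every $s$-bit learner that runs for at most $\Lambda^{1/3}/100$ reshuffled epochs succeeds with probability less than $1/2$.*

*Proof.* Set

$$r=\lfloor\Lambda^{1/3}/9\rfloor,\quad B=Ar^{19}s^3,\quad\rho=\Gamma/6,\quad b=\sqrt{\epsilon/r},\quad\theta=\frac{\epsilon}{4\rho b}.$$

Then $r\ge11$ and $\theta^2=9r/(4\Lambda)$. Any integer $T\le\Lambda^{1/3}/100$ satisfies $11T\le r$.

Take a unit vector $\mathbf e$ and $r$ subspaces of dimension $\lceil4\theta^{-2}\ln B\rceil$, orthogonal to each other and to $\mathbf e$. In subspace $j$, fix unit vectors $\mathbf a_{j,1},\dots,\mathbf a_{j,B}$ whose pairwise inner products lie in $[-\theta,\theta]$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Also put $\mathbf a_{0,1}=b\mathbf e$, and $\mathbf a_{0,v}=\mathbf 0$ for $v\ne1$.

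Item $(j,v,\pm)$ of the pointer problem becomes the example

$$\mathbf e\pm\rho\,\mathbf g_{j,v},\qquad\text{where }\ \mathbf g_{j,v}=\mathbf a_{j,\pi_j(v)}-\mathbf a_{j-1,v}. \tag{8}$$

This gives $n=2rB=O(\Lambda^7s^3)$ and $d=O(\Lambda\log B)$. We check two properties.

1. **The data has a large margin.** Let $\mathbf w^\circ=\mathbf e+b\sum_{j=1}^r\mathbf a_{j,v_j}$, whose norm is $\sqrt{1+\epsilon}\le1+\epsilon/2$. For $0\le j\le r$, the product $\mathbf w^\circ\cdot\mathbf a_{j,v}$ equals $b$ if $v=v_j$, and otherwise has absolute value at most $\theta b$. Also $v=v_{j-1}$ exactly when $\pi_j(v)=v_j$. So $\rho|\mathbf w^\circ\cdot\mathbf g_{j,v}|\le2\rho\theta b=\epsilon/2$, and
$$\gamma\ge\frac{1-\epsilon/2}{1+\epsilon/2}\ge\max\{1-\epsilon,\tfrac13\}.$$
Since $R\le1+\sqrt2\rho\le2\rho$, we get $R/\gamma\le\Gamma$.

2. **A successful output reveals $v_r$.** Let $\mathbf w$ be successful, and put $w_0=\mathbf w\cdot\mathbf e$. Both signs occur in Eq. 8, so $w_0>0$ and
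$$w_0-\rho|\mathbf w\cdot\mathbf g_{j,v}|\ge(1-\epsilon)\gamma\|\mathbf w\|\ge(1-\epsilon)^2w_0 .$$
Hence
$$|\mathbf w\cdot\mathbf g_{j,v}|\le2\epsilon w_0/\rho. \tag{9}$$
The vectors $\mathbf g_{j,v}$ telescope along each path. So for every $v\in[B]$,
$$\big|\mathbf w\cdot\mathbf a_{r,v}-bw_0\mathbf 1\{v=v_r\}\big|\le\frac{2\epsilon rw_0}{\rho}<\frac{bw_0}{2},$$
where the last step uses $r^3<\Lambda/576$. Thus $v_r$ is the unique maximizer of $\mathbf w\cdot\mathbf a_{r,v}$.

A learner for these training sets therefore solves the pointer problem with the same memory and the same number of epochs. Theorem 3 completes the proof. $\square$

Taking $s$ large, Theorem 4 applies to every learner whose memory is polynomial in $\Lambda$, $d$ and $\log n$, even with an extra factor $n^{\zeta}$ for any fixed $\zeta<1/3$. Together with Theorems 1 and 2, it shows that the optimal number of reshuffled epochs for such learners is $\Theta(\Lambda^{1/3})$.

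**Remark.** On much larger training sets, the bound holds for memory linear in $n$. In the proof of Theorem 3, take instead $B=8mK^{2rT}$. A path has $K^{2rT}$ possible lists of slots. By symmetry among the paths, with probability at least $7/8$ at least $m$ paths share the list of the true path. These paths can serve as the pinned paths in step 3, so step 2 is not needed. Theorem 4 thus also holds with $n=s\cdot\Lambda^{O(\Lambda^{2/3})}$.

### 4.4. About Other Orders

Stochastic gradient methods such as Pegasos (Shalev-Shwartz et al., 2007) draw examples with replacement. The rigging argument covers them too.

**Theorem 5** (sampling with replacement)**.** *Theorem 4 also holds, with $n=s^3\Lambda^{O(1)}$, for an $s$-bit learner that receives $nT$ independent uniform draws from the training set, where $T$ is an integer with $1\le T\le\Lambda^{1/3}/200$.*

*Proof.* Keep $r$, $K$ and the reduction of Theorem 4. Now $2T\le r/11$. Add a counter that makes the learner ignore all draws after the first $nT$. It then has $s'=s+O(\log(rB))$ bits.

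Generate $2TK$ slots. In each slot, every item appears an independent $\mathrm{Poisson}(1/K)$ number of times, and the arrivals come in random order. This produces independent uniform draws. By Chebyshev's inequality there are at least $nT$ of them, except with probability $2/(nT)\le1/20$. We repeat the three steps of Theorem 3.

1. Some slot holds two true arrivals with probability at most $2TK\cdot(2r/K)^2/2\le1/11$. The expected number of subsequences $1,\dots,r$ among the true arrivals is $(4T)^r/r!\le2^{-r}$. Fix true arrivals for which neither occurs.

2. Pin a path by giving its items the same counts as the corresponding true items, in every slot. Within one slot, this conditions the path's counts on a value of probability at least $e^{-2r/K}/K\ge1/(2K)$. By Eq. 3, it changes the law of the next state by at most $2K\sqrt{s'/(2N)}$, on average over $N$ free paths. Slots are now independent, so we may pin slot by slot, as we pinned epoch by epoch before. Pinning $m-1$ paths changes the law of the final state by at most $4mTK^2\sqrt{s'/(B-m)}$.

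3. The rigged process is a blackboard protocol as before, with at most $2TKs'\le r^4s'$ bits. Lemma 4 bounds its success probability by $1/8$ for a suitable $m=O(r^8s')$.

Some $B=s^3r^{O(1)}$ makes the distance in step 2 at most $1/8$. All these probabilities sum to less than $1/2$. $\square$

Finally, a small change to Eq. 8 shows why Algorithm 1 has to shuffle.

**Theorem 6** (fixed order)**.** *Let $\Gamma,\epsilon,\Lambda,s$ be as in Theorem 4. There is a distribution over ordered training sets with $R/\gamma\le\Gamma$, $\log n=O(\sqrt\Lambda\log(s\Lambda))$ and $d=O(\Lambda^{3/2}\log(s\Lambda))$ with the following property. Every $s$-bit learner that reads the data in the given order for fewer than $\lfloor\sqrt\Lambda/68\rfloor$ epochs succeeds with probability less than $1/2$.*

*Proof.* Let $k=\lfloor\sqrt\Lambda/68\rfloor$, $r=2k$ and $B=m=cr^6s$. Define $\rho$, $b$ and $\mathbf g_{j,v}$ as before, now with $\theta=\epsilon/(4\rho b\sqrt k)$, so that $\theta^2=9/(2\Lambda)$.

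Choose one $u_j\in[B]$ for each odd $j$, and put $\mathbf g=k^{-1/2}\sum_{j\text{ odd}}\mathbf g_{j,u_j}$. List the examples $\mathbf e\pm\rho\mathbf g$ for all such choices. Then list the analogous examples for even $j$. This gives $n=4B^k$.

The terms of each sum are orthogonal, so $\|\mathbf g\|\le\sqrt2$. Also $\rho|\mathbf w^\circ\cdot\mathbf g|\le2\rho\theta b\sqrt k=\epsilon/2$. As before, $R/\gamma\le\Gamma$, and a successful $\mathbf w$ satisfies Eq. 9 for every such $\mathbf g$. The sum along a path is $\sqrt k$ times a sum of two such vectors. The telescoping error is therefore at most $4\epsilon\sqrt k\,w_0/\rho$, which is less than $bw_0/2$ because $k^2<\Lambda/4608$. So $\mathbf w$ reveals $v_r$.

Give the odd permutations to one player and the even ones to another. Each epoch is one turn of each player. Fewer than $k$ epochs give fewer than $r$ turns and fewer than $rs$ bits, so Lemma 4 and Eq. 7 apply. $\square$

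## 5. Conclusions and Future Work

We have shown that $\Theta\big((R^2/\epsilon\gamma^2)^{1/3}\big)$ reshuffled epochs are necessary and sufficient to approximate the maximum margin with bounded memory. The upper bound is attained by AMIRA with rescaling, a cache and averaging. The lower bound places no restriction on the form of the learner's updates. Shuffling provably helps: with memory polynomial in $\Lambda$, $d$ and $\log n$, a fixed order can force $\Omega(\Lambda^{1/2})$ epochs. Lemma 3 and Theorem 3 do not involve margins, so they may be useful for other problems solved by reshuffled passes.

Our results concern worst-case separable data, and we have not evaluated the algorithm experimentally. Two questions remain open. On training sets of polynomial size, does the lower bound extend from memory about $n^{1/3}$ to nearly linear memory? And can the optimal number of epochs be reached with only a constant number of stored vectors?
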